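# Reconstructing Trees When the Distribution of Rates Across Sites Is Only Partly Known

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that sequence sites evolve independently on a tree, at rates drawn from an unknown member of a given family of distributions. We characterize the families for which the expected frequencies of the leaf colorations (the sequence spectrum) always determine the unrooted tree. The condition is that certain plane curves, computed from the Laplace transforms of the distributions, be pairwise identical or disjoint. It is sufficient under every stationary reversible model, with an unknown rate matrix and arbitrary positive edge lengths. It is necessary already for the Cavender–Farris model on four leaves. We use it to settle a problem of Steel, Székely and Hendy, in which only the proportion of invariable sites is unknown. The tree is then determined if the variable sites have, for instance, a known gamma or lognormal distribution, but need not be if they have a known discrete gamma distribution. Moreover, for the Cavender–Farris model, and for almost every reversible rate matrix, there is a single known distribution under which, for every $n$, all trees on $n$ leaves produce the same spectrum, given suitable edge lengths and nearly equal proportions of invariable sites.

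## INTRODUCTION

Different sites in a genetic sequence evolve at different rates, and the distribution of these rates is seldom known. In practice one assumes that it lies in some family, and estimates it together with the tree. This can succeed only if different trees give different expected frequencies of site patterns. It is therefore important to know which families have this property.

Steel, Székely and Hendy (1994, Theorem 3) gave results in both directions for the symmetric two-color (Cavender–Farris) model. They showed that the tree is determined if the rate distribution is known, if it consists of invariable sites and one other rate, or if there is a molecular clock. They also showed that all trees on $n$ leaves can produce the same spectrum when each tree may have its own, unrestricted, rate distribution. They asked for further conditions that determine the tree. In particular they asked whether it is determined, in this or more general models, when the variable sites have a known rate distribution and the proportion of invariable sites is unknown.

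Later positive results are of two kinds. The first kind treats a particular family. Allman, Ané and Rhodes (2008) proved that reversible models with gamma distributed rates are identifiable, for generic parameters in general and for all parameters when there are four colors (see also Wu and Susko, 2010). Chai and Housworth (2011) added invariable sites, for generic parameters. Allman and Rhodes (2006) and Rhodes and Sullivant (2012) treated a bounded number of rate classes, again generically. The second kind relies on the tree being large. Mossel and Roch (2013) allow nonparametric rate distributions, for sufficiently large binary trees with edge lengths in a fixed interval and with a bound on the weight of slow rates.

On the negative side, Baake (1998) and Steel (2009) showed that invariable sites, or an unknown gamma shape, can make two trees agree on all *pairs* of sequences. Matsen and Steel (2007) and Štefankovič and Vigoda (2007) made two trees agree on the whole spectrum, using mixtures whose classes do not have proportional edge lengths.

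In this paper we give a necessary and sufficient condition, valid for an arbitrary family (Theorem 3). When it holds, the tree is determined under every stationary reversible model, with no genericity assumption and for any number of leaves. When it fails, two different four-leaf trees have the same Cavender–Farris spectrum.

Theorem 4 applies this condition. It says exactly which known distributions can be combined with an unknown proportion of invariable sites. It also shows that a continuous family which always determines the tree can have two shape parameters, but no more.

Theorem 5 strengthens the negative result of Steel, Székely and Hendy. All trees on $n$ leaves can produce one spectrum even when their rate distributions differ *only in the proportion of invariable sites*, and by arbitrarily little. One distribution for the variable sites serves for all $n$. This holds for the Cavender–Farris model and for almost every reversible rate matrix.

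The application to invariable sites depends on the following fact about Laplace transforms, which is proved in the Appendix. A function $h$ is *superadditive* if $h(x+y)\ge h(x)+h(y)$ for all $x,y>0$.

**Theorem 1** *Let $\nu$ be a probability distribution on $(0,\infty)$, and put*
$$G(x)=\int(1-e^{-x\mu})\,d\nu(\mu),\qquad h(x)=G(x)/G'(x). \tag{1}$$
*For $D>0$ define a function $\psi_D$ on $(0,1)$ by*
$$\psi_D\bigl(G(x)/G(D)\bigr)=G(D-x)/G(D),\qquad 0<x<D.$$

*(1) If $h$ is superadditive, then $\psi_D(p)$ is strictly increasing in $D$, for every $p$.*

*(2) Otherwise there is a $D$ such that $\psi_{D^*}-\psi_D$ takes both signs, for all $D^*>D$ sufficiently close to $D$.*

## EVOLUTION OF SITES

A *tree* $T$ is unrooted, has leaves labeled $1,\dots,n$, and has no vertices of degree two. It is *binary* if its other vertices all have degree three. Each edge $e$ has a length $t_e\in(0,\infty)$, and $d_{jk}$ denotes the length of the path between leaves $j$ and $k$. On four leaves there are the star and three binary trees, written $12|34$, $13|24$ and $14|23$. Two different trees on the same leaves induce different trees on some set of four leaves (Bandelt and Dress, 1986).

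Let $Q$ be an irreducible rate matrix on $r\ge2$ colors, reversible with respect to its stationary distribution $\pi$. One vertex receives a color drawn from $\pi$, and colors evolve away from it, with transition matrix $\exp(t_eQ)$ on edge $e$. By reversibility the choice of this vertex is immaterial. Let $X_j$ be the color of leaf $j$.

The *Cavender–Farris model* has colors $\pm1$, and both off-diagonal entries of $Q$ equal $1/2$. *Kimura's 3ST model* has the group $\mathbb Z_2\times\mathbb Z_2$ as its colors, and $Q_{ab}$ depends only on $a-b$.

The matrix $-Q$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{r-1}$, with real eigenvectors $\varphi_0=1,\varphi_1,\dots,\varphi_{r-1}$ that are orthonormal with respect to $\pi$. For a word $\mathbf i=(i_1,\dots,i_n)$ in the letters $0,\dots,r-1$, put
$$F(\mathbf i)=E\prod_j\varphi_{i_j}(X_j),\qquad m(\mathbf i)=\sum_a\pi_a\prod_j\varphi_{i_j}(a).$$
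The numbers $F(\mathbf i)$ are an invertible linear transform of the probabilities of the leaf colorations. We call $Q$ *regular* if its eigenvalues are distinct and if, for words of every length, $m(\mathbf i)=0$ implies that $F(\mathbf i)=0$ on all trees with all edge lengths. Regularity is needed only for Theorem 5.

**Theorem 2**

*(1) Suppose $Q\varphi=-\lambda\varphi$, where $\lambda>0$ and $\sum_a\pi_a\varphi(a)^2=1$. Put $Y_j=\varphi(X_j)$ and $\kappa=\sum_a\pi_a\varphi(a)^4$. Then $E[Y_jY_k]=e^{-\lambda d_{jk}}$. If $T$ induces $12|34$ or the star on leaves $1,2,3,4$, then*
$$e^{-\lambda(d_{13}+d_{24})}\ \le\ \kappa^{-1}E[Y_1Y_2Y_3Y_4]\ \le\ e^{-\lambda(d_{12}+d_{34})}, \tag{2}$$
*and the first inequality is strict in the case $12|34$.*

*(2) The Cavender–Farris matrix is regular, as is every Kimura 3ST matrix with three distinct positive substitution rates. For each $r$, almost every reversible rate matrix is regular (with respect to Lebesgue measure on $\pi$ and the numbers $Q_{ab}/\pi_b$, $a<b$).*

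*Proof:* The formula for pairs follows from $\exp(tQ)\varphi=e^{-\lambda t}\varphi$. For (2), let $U,V$ be the colors at the two ends of the central path of the induced tree, and let $s\ge0$ be the length of this path. Conditioning on $U$ and $V$ gives
$$E[Y_1Y_2Y_3Y_4]=e^{-\lambda(d_{12}+d_{34})}\,E[\varphi(U)^2\varphi(V)^2].$$
The last expectation is at most $\kappa$, by the Cauchy–Schwarz inequality. It is at least $e^{-2\lambda s}\kappa$, because
$$E[\varphi(V)^2\mid U]\ \ge\ E[\varphi(V)\mid U]^2=e^{-2\lambda s}\varphi(U)^2.$$
This inequality is strict if $s>0$, since then all entries of $\exp(sQ)$ are positive, and $\varphi$ is not constant. As $d_{13}+d_{24}=d_{12}+d_{34}+2s$, part (1) follows.

We turn to part (2). In the Cavender–Farris and Kimura cases the eigenvalues are distinct and the eigenvectors are the characters of the group of colors. If $m(\mathbf i)=0$, the product of the characters $\varphi_{i_j}$ is nontrivial. Translating all colors by a suitable group element then changes the sign of $\prod_j\varphi_{i_j}(X_j)$ and preserves its distribution. So $F(\mathbf i)=0$.

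Now let $Q$ be general. If $\mathbf i$ has at most two nonzero letters, orthogonality shows that $m(\mathbf i)=0$ implies $F(\mathbf i)=0$. There are countably many words, so it suffices to show that $m(\mathbf i)\neq0$ almost everywhere for each word with $k\ge3$ nonzero letters.

The matrix $O_{ai}=\sqrt{\pi_a}\,\varphi_i(a)$ belongs to the manifold $\mathcal O$ of orthogonal matrices whose column $0$ is positive, and
$$m(\mathbf i)=\sum_a O_{a0}^{\,2-k}\prod_{j:\,i_j\ne0}O_{a,i_j}$$
is an analytic function on $\mathcal O$. The closure of $\mathcal O$ contains a matrix with $O_{10}=0$, with $O_{a0}>0$ for $a>1$, and with $O_{1i}\ne0$ for $i>0$. As we approach this matrix, $|m(\mathbf i)|\to\infty$. The two components of $\mathcal O$ are interchanged by negating the last column, which preserves $|m(\mathbf i)|$. Hence $m(\mathbf i)$ vanishes only on a null subset of $\mathcal O$. By Fubini's theorem, for almost every $\pi$, it vanishes only on a null set of orthonormal bases of the space $\sqrt\pi^{\,\perp}$.

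Fix such a $\pi$, and let $\Pi=\operatorname{diag}(\pi)$. The linear map $Q\mapsto\Pi^{1/2}Q\Pi^{-1/2}$ identifies the $\pi$-reversible matrices having positive off-diagonal entries with an open set of symmetric operators on $\sqrt\pi^{\,\perp}$. Almost all symmetric operators have distinct eigenvalues, and Lebesgue measure on them is invariant under orthogonal conjugation. So those whose eigenbasis lies in a given null set also form a null set. ∎

## EVOLUTION OF SEQUENCES

A *rate distribution* is a probability distribution $\vartheta$ on $[0,\infty)$ other than the point mass $\delta_0$. Each site independently draws a rate $\mu$ from $\vartheta$, and evolves as in the previous section with all edge lengths multiplied by $\mu$. The resulting distribution of $(X_1,\dots,X_n)$ is the *sequence spectrum*.

A family $\mathcal F$ of rate distributions *determines the tree* if two different trees on the same leaves never have the same spectrum. Here $n$ and $r$ are arbitrary, and each tree has its own edge lengths, its own reversible rate matrix and its own member of $\mathcal F$.

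The Laplace transform $L(x)=\int e^{-x\mu}\,d\vartheta(\mu)$ decreases from $1$ towards $\vartheta(\{0\})$. It is analytic for $x>0$, with negative derivative. For $\vartheta(\{0\})<w<1$, the *curve of $\vartheta$ at level $w$* is
$$\{(L(x),L(y)):\ x,y>0,\ L(x+y)=w\}.$$
It records the correlations along the two parts of a path whose end-to-end correlation is $w$. It is the graph of the function
$$J(u)=L\bigl(L^{-1}(w)-L^{-1}(u)\bigr),\qquad w<u<1.$$
The curve is unchanged if $\vartheta$ is *rescaled*, that is, if all rates are multiplied by a positive constant. Two curves at the same level *cross* if the difference of their functions takes both signs.

**Theorem 3** *Let $\mathcal F$ be any family of rate distributions.*

*(1) The following are equivalent:*

- *(i) $\mathcal F$ determines the tree.*
- *(ii) Under the Cavender–Farris model with rate distributions from $\mathcal F$, no two different trees on four leaves have the same spectrum.*
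- *(iii) Any two curves of members of $\mathcal F$ at the same level are identical or disjoint.*

*(2) If only binary trees are admitted, then (i) and (ii) are each equivalent to the condition that no two curves of members of $\mathcal F$ at the same level cross.*

*Remarks:* A family with one member satisfies (iii), which gives case (1)(i) of the theorem of Steel, Székely and Hendy. Their model allows any distribution of colors at the root. The sufficiency proof below covers this too, since in the Cavender–Farris model it uses only products of two or four leaf colors, whose expectations do not depend on that distribution.

The idea of comparing a four-leaf moment with two-leaf moments comes from their proof of case (1)(ii). Matsen, Mossel and Steel (2008) showed that, for binary trees in the Cavender–Farris model, variable rates cannot imitate a constant rate on another tree. In the present terms this reflects the inequality $L(x+y)>L(x)L(y)$ for variable rates.

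The recovery of eigenvectors from a pair of leaves is as in Allman, Ané and Rhodes (2008). The necessity proof is related to the examples of Baake (1998) and Steel (2009), but has to match the four-leaf moment as well. When $\vartheta(\{0\})=0$, our curves are the level curves of the Archimedean copula generated by $L$, and the use of subadditivity to compare such copulas is classical (Nelsen, 2006).

*Proof:* In both parts (i) implies (ii). We prove the other implications for the two parts together.

Given $\vartheta$ and a level $w$, write $D=L^{-1}(w)$, and $S(u,v)=L^{-1}(u)+L^{-1}(v)$ for $u,v\in(\vartheta(\{0\}),1)$. From the definitions,
$$S(u,v)\le D\ \text{ implies }\ u>w;\qquad\text{if }u>w,\ \ S(u,v)-D\ \text{ has the sign of }\ J(u)-v. \tag{3}$$
Subscripts $1,2$ on $L,D,S,J$ refer to two rate distributions $\vartheta_1,\vartheta_2\in\mathcal F$.

*Sufficiency.* Suppose that trees $T_1\ne T_2$, with rate matrices $Q_1,Q_2$ and rate distributions $\vartheta_1,\vartheta_2$, have the same spectrum. After relabeling, and exchanging the two trees if necessary, $T_1$ induces $12|34$, while $T_2$ induces $13|24$ or the star on these leaves.

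The distribution of $X_1$ shows that the two models have the same $\pi$. In each model, the matrix of conditional probabilities of $X_2$ given $X_1$ is $\int\exp(\mu d_{12}Q)\,d\vartheta(\mu)$. Since $L$ is injective, this matrix has the same eigenspaces as $Q$. So $Q_1$ and $Q_2$ have a common eigenvector $\varphi$ as in Theorem 2(1), possibly with different eigenvalues. The numbers
$$\rho_{jk}=E[Y_jY_k],\qquad w=\kappa^{-1}E[Y_1Y_2Y_3Y_4]$$
are then the same in the two models.

Averaging Theorem 2(1) over the rate gives, in the first model,
$$\rho_{jk}=L_1(\lambda d_{jk}),\qquad L_1\bigl(\lambda(d_{13}+d_{24})\bigr)<w\le L_1\bigl(\lambda(d_{12}+d_{34})\bigr).$$
The same holds in the second model, with its own parameters and with leaves $2$ and $3$ exchanged, except that for the star there is equality throughout. In particular both distributions have a curve at level $w$, and
$$S_1(\rho_{12},\rho_{34})\le D_1<S_1(\rho_{13},\rho_{24}),\qquad S_2(\rho_{13},\rho_{24})\le D_2\le S_2(\rho_{12},\rho_{34}).$$
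By (3), both $\rho_{12}$ and $\rho_{13}$ exceed $w$, and
$$J_2(\rho_{13})\le\rho_{24}<J_1(\rho_{13}),\qquad J_1(\rho_{12})\le\rho_{34}\le J_2(\rho_{12}).$$
So the curves are not identical and, by continuity, they meet. If $T_2$ is binary, the last inequality is strict, and the curves cross.

*Necessity.* Suppose that the curves of $\vartheta_1,\vartheta_2$ at level $w$ are different but meet at $(u_0,v_0)$. The analytic function $J_1-J_2$ has isolated zeros. If the curves cross, we choose $u_0$ to be a zero at which it changes sign. Both curves are symmetric in the diagonal, so we may assume that $u_0\le v_0$.

Given three points $P_2,P_3,P_4$ near $(u_0,v_0)$, define six numbers $\rho_{jk}$ by
$$P_2=(\rho_{12},\rho_{34}),\qquad P_3=(\rho_{13},\rho_{24}),\qquad P_4=(\rho_{14},\rho_{23}).$$
For $i=1$ or $2$, put $d_{jk}=L_i^{-1}(\rho_{jk})$. When all three points equal $(u_0,v_0)$, the distances from leaf $1$ have a common value $x$, and the others have a common value $y$ with $0<y\le x$. All triangle inequalities are then strict. They remain strict, for both values of $i$, when the three points lie in a small neighborhood $\mathcal N\subset(w,1)^2$ of $(u_0,v_0)$.

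Suppose that the points lie in $\mathcal N$ and that $S_i(P_2)\le S_i(P_3)=S_i(P_4)$. Then $d$ is the path metric of the tree $12|34$ with central edge of length $\frac12(S_i(P_3)-S_i(P_2))$, or of the star if this number is zero. The pendant edges have lengths such as $\frac12(d_{12}+d_{13}-d_{23})$, which are positive. Under the Cavender–Farris model on this tree, with rate distribution $\vartheta_i$,
$$E[X_jX_k]=\rho_{jk},\qquad E[X_1X_2X_3X_4]=L_i(S_i(P_2)).$$
Products of an odd number of leaf colors have mean zero, so these moments determine the spectrum. The corresponding statement for $13|24$ is obtained by exchanging $P_2$ and $P_3$.

By exchanging $\vartheta_1$ and $\vartheta_2$ if necessary, we can find $P\in\mathcal N$ with $S_1(P)=D_1$ and $S_2(P)>D_2$. Take $P_2=(u_0,v_0)$ and $P_3=P_4=P$. This gives the star for $\vartheta_1$ and the tree $12|34$ for $\vartheta_2$. Both have four-leaf moment $w$, so their spectra agree. This proves part (1).

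If the curves cross, let $P(u,\sigma)=(u,L_1(\sigma-L_1^{-1}(u)))$, so that $S_1(P(u,\sigma))=\sigma$. Fix a short closed interval of values of $u$ around $u_0$. For all sufficiently small $\eta>0$, both arcs $P(u,D_1)$ and $P(u,D_1+\eta)$ lie in $\mathcal N$, and on each of them $S_2$ takes values below $D_2$ and above $D_2+\eta$. By the intermediate value theorem there are points of $\mathcal N$ with the following values.

| | $P_2$ | $P_3$ | $P_4$ |
|---|---|---|---|
| $S_1$ | $D_1$ | $D_1+\eta$ | $D_1+\eta$ |
| $S_2$ | $D_2+\eta$ | $D_2$ | $D_2+\eta$ |

These points give the tree $12|34$ for $\vartheta_1$ and the tree $13|24$ for $\vartheta_2$. Again both have four-leaf moment $w$, so their spectra agree. This proves part (2). ∎

We now apply the criterion. For a distribution $\nu$ on $(0,\infty)$ and $0\le\alpha<1$, let
$$\nu[\alpha]=\alpha\delta_0+(1-\alpha)\nu,$$
so that $\alpha$ is the proportion of invariable sites. A *continuous family with $k$ shape parameters* is a family $\{\vartheta_\theta\}$, indexed by a nonempty open subset of $\mathbb R^k$, that depends weakly continuously on $\theta$, and in which different values of $\theta$ never give rescalings of one distribution.

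**Theorem 4**

*(1) The family $\{\nu[\alpha]:0\le\alpha<1\}$ determines the tree if and only if the function $h$ of equation (1) is superadditive. If it is not, then for every $\alpha$, and all $\alpha^*>\alpha$ sufficiently close to $\alpha$, two different binary four-leaf trees with suitable edge lengths have the same Cavender–Farris spectrum, one under $\nu[\alpha]$ and the other under $\nu[\alpha^*]$. Furthermore:*

- *(i) The condition holds if $\nu([e^y,\infty))$ is a log-concave function of $y$. This includes a single rate, and all gamma, lognormal, inverse Gaussian, Weibull and uniform distributions.*
- *(ii) It fails for two equally likely rates whose ratio is at least $20$, and for the four-category discrete gamma distribution of any shape $a\le1/4$.*

*(2) The family of all gamma distributions determines the tree. So does the family of all lognormal distributions.*

*(3) There is a continuous family with two shape parameters that determines the tree. For every continuous family with three or more, two different binary four-leaf trees can have the same Cavender–Farris spectrum.*

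*Remarks:* Part (1) answers the question of Steel, Székely and Hendy. Since rescaling does not change the curves, their case (1)(ii) is the instance $h(x)=e^x-1$. The discrete gamma distribution gives equal weight to the means of the four quarters of a gamma distribution (Yang, 1994). Thus, in the presence of invariable sites, this standard approximation can lose a uniqueness property that the gamma distribution itself has.

In part (2), the gamma case is due to Allman, Ané and Rhodes (2008) for generic rate matrices and for four colors. They also recover the numerical parameters, which we do not consider.

*Proof:* For part (1), the transform of $\nu[\alpha]$ is $L=1-(1-\alpha)G$. At level $w$ we therefore have $1-w=(1-\alpha)G(D)$. In the coordinates $(1-u)/(1-w)$ and $(1-v)/(1-w)$, the curve is the graph of $\psi_D$. At a fixed level, different values of $\alpha$ give different values of $D$. So if $h$ is superadditive, the curves are disjoint by Theorem 1(1), and Theorem 3 applies.

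If $h$ is not superadditive, take $D$ from Theorem 1(2), and put $w=1-(1-\alpha)G(D)$. For $\alpha^*$ slightly larger than $\alpha$, the equation $(1-\alpha^*)G(D^*)=1-w$ has a solution $D^*$ slightly larger than $D$. The two curves at level $w$ cross, and the necessity proof of Theorem 3(2) supplies the trees.

For (i) we use the fact that a convolution of log-concave functions is log-concave (Prékopa, 1973). Let $\xi$ be an exponential variable of mean $1$, independent of $\mu$. Then $\ln\xi$ has the log-concave density $\exp(s-e^s)$, and
$$G(e^y)=\Pr[\mu\ge\xi e^{-y}]=\int\nu([e^{s-y},\infty))\exp(s-e^s)\,ds$$
is log-concave in $y$. Its logarithmic derivative is $e^y/h(e^y)$. Hence $h(x)/x$ is nondecreasing, which implies that $h$ is superadditive. For a single rate the hypothesis is immediate. In the other examples $\ln\mu$ has a log-concave density, and so a log-concave tail.

For (ii), consider $k\in\{2,4\}$ equally likely rates. Rescaling does not affect the condition, so let the slowest rate be $1$, and suppose that the others are at least $20$. Put $x=\ln(4/3)$. For $\mu\ge20$ we have $e^{-x\mu}<0.0032$ and $\mu e^{-x\mu}<0.064$. Therefore
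$$h(x)>\frac{k-0.76}{0.75+0.064(k-1)},\qquad h(2x)<\frac{16k}{9}-1.$$
This gives $2h(x)>3>h(2x)$ for $k=2$, and $2h(x)>6.8>h(2x)$ for $k=4$. So $h$ is not superadditive.

It remains to check that the discrete gamma distribution is of this form. The gamma distribution function of shape $a$, divided by $x^a$, is a constant multiple of $\int_0^1s^{a-1}e^{-sx}ds$, which decreases in $x$. So its quantile function $q$ satisfies $q(2u)\ge2^{1/a}q(u)\ge16\,q(u)$. The two slowest of the four rates therefore satisfy
$$\mu_1+\mu_2=8\int_0^{1/4}q(2u)\,du\ \ge\ 128\int_0^{1/4}q(u)\,du=32\mu_1,$$
and $\mu_2\ge31\mu_1$.

For parts (2) and (3), order two rate distributions so that $\vartheta_1(\{0\})\le\vartheta_2(\{0\})$. Then $f=L_1^{-1}\circ L_2$ is defined on $[0,\infty)$ and analytic on $(0,\infty)$, and $f(0)=0$. The point $(L_2(x),L_2(y))$ lies on both curves at level $L_2(x+y)$ exactly when
$$f(x)+f(y)=f(x+y). \tag{4}$$
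If $f(x)/x$ is monotone, then (4) forces it to be constant on $[x,x+y]$. By analyticity $f$ is then linear, and the curves are identical. So for part (2) it suffices to show that $f(x)/x$ is monotone.

For gamma distributions of shapes $a_1,a_2$ we have, after rescaling, $f(x)=(1+x)^{a_2/a_1}-1$. This function is convex or concave, so $f(x)/x$ is monotone.

For lognormal distributions we use an argument from the theory of dispersive orderings (Lewis and Thompson, 1981). Let $\vartheta_2$ have the larger variance of $\ln\mu$, and put $R_i(y)=L_i(e^y)$. Then $R_2(y)=E\,R_1(y+Z)$ for a normal variable $Z$. The function $p=-R_1'$ is the density of $\ln\xi-\ln\mu$ under $\vartheta_1$, so it is smooth, positive and log-concave. The function $K=p\circ R_1^{-1}$ is concave, since its derivative $-(p'/p)\circ R_1^{-1}$ is nonincreasing. By Jensen's inequality,
$$-R_2'(y)=E\,K(R_1(y+Z))\le K(R_2(y)).$$
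This says that $\ln f(e^y)=R_1^{-1}(R_2(y))$ has derivative at most $1$. So $f(x)/x$ is nonincreasing.

For the first assertion of part (3), take $\alpha,p\in(0,1)$. Give probability $\alpha$ to the rate $0$, and probability $(1-\alpha)(1-p)p^{j-1}$ to each rate $j=1,2,\dots$. This is a continuous family with two shape parameters. Here $L(x)=M(e^{-x})$ for a linear fractional map $M$, and so
$$J(u)=M\bigl(M^{-1}(w)/M^{-1}(u)\bigr)$$
is a linear fractional map that exchanges $w$ and $1$. Two such maps that agree at a third point are equal. Thus condition (iii) of Theorem 3 holds.

For the second assertion, we first show that the curves at two different levels determine a rate distribution up to rescaling. If $\vartheta_1$ and $\vartheta_2$ share two such curves, there are $D<D^*$ such that (4) holds whenever $x+y$ equals $D$ or $D^*$. Put $b=D^*-D$ and $c=f(D^*)-f(D)$. For $0\le x\le D$,
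$$f(x+b)=f(D^*)-f(D-x)=f(x)+c.$$
By analyticity $f(x+b)=f(x)+c$ for all $x\ge0$. Hence $L_2(jb)=L_1(jc)$ for $j=0,1,2,\dots$. So $e^{-b\mu}$ under $\vartheta_2$ and $e^{-c\mu}$ under $\vartheta_1$ have the same moments. Being bounded, they have the same distribution, which proves the claim.

Now take a continuous family with $k$ shape parameters in which no curves cross. Fix $\theta_0$ and two levels $w<w^*$ in $(L_{\theta_0}(1),1)$. For $\theta$ near $\theta_0$ both curves exist. The pair of areas
$$\tau(\theta)=\Bigl(\int_w^1J_{\theta,w}(u)\,du,\ \int_{w^*}^1J_{\theta,w^*}(u)\,du\Bigr)$$
depends continuously on $\theta$, because weak convergence gives locally uniform convergence of the transforms and of their inverses. Curves that do not cross and have equal areas are identical. So $\tau$ is injective, by the claim. A nonempty open subset of $\mathbb R^k$ injects continuously into $\mathbb R^2$ only if $k\le2$, by invariance of domain. For $k\ge3$ some curves must therefore cross, and Theorem 3(2) applies. ∎

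The counterexamples so far have four leaves. Our last theorem shows that, for suitable $\nu$, no number of leaves removes the ambiguity, and that it involves all trees at once.

**Theorem 5** *Let $Q$ be a regular rate matrix, and let $0\le\alpha<1$ and $0<\varepsilon<1$.*

*(1) Every distribution $\nu_0$ on $(0,\infty)$ is within $\varepsilon$, in total variation, of a distribution $\nu$ on $(0,\infty)$ with the following property. For every $n\ge4$, each tree $T$ on $n$ leaves can be given positive edge lengths and a proportion $\alpha_T\in[\alpha,\alpha+\varepsilon)$ so that the spectrum under $Q$ and $\nu[\alpha_T]$ is the same for all $T$.*

*(2) Fix $n\ge4$ and positive numbers $t_1,\dots,t_n$. There is a finitely supported $\nu$ for which the conclusion of (1) holds for this $n$, and for which, in every tree, the edge at leaf $j$ has length within $\varepsilon$ of $t_j$.*

*Remarks:* By Theorem 2(2), this applies to the Cavender–Farris model, and so it implies Theorem 3(2) of Steel, Székely and Hendy. If the $\alpha_T$ were required to be equal, the tree would be determined, by Theorem 3.

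Some restriction on $Q$ is needed. Under Kimura's two-parameter model, linear invariants distinguish binary trees whatever the rates are (Lake, 1987; Štefankovič and Vigoda, 2007).

In part (1) the edges become very long as $n$ grows, and in part (2) the interior edges are short. So there is no conflict with Mossel and Roch (2013). The convexity step in part (2) is a standard argument for moment spaces (Karlin and Studden, 1966).

*Proof:* Fix $n$ for the moment. Let $I$ be the set of nonzero words $\mathbf i$ of length $n$ with $m(\mathbf i)\ne0$, and let $N=|I|$. For a tree with given edge lengths, let $g(\mu)\in\mathbb R^I$ have coordinates $F(\mathbf i)-m(\mathbf i)$, where $F$ is computed for a site of rate $\mu$.

The function $g$ is bounded and continuous, and $g(0)=0$. As $\mu\to\infty$ the leaf colors become independent, so $g(\mu)$ tends to the vector $g_\infty=(-m(\mathbf i))$, which depends only on $n$. Suppose that all edge lengths are multiplied by $c$. By regularity, the spectrum under $\nu[\alpha]$ is then a function, not depending on the tree, of the vector
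$$(1-\alpha)\int g(c\mu)\,d\nu(\mu). \tag{5}$$

Since the eigenvalues are distinct, the positive numbers $x_{\mathbf i}=\sum_j\lambda_{i_j}t_j$, for $\mathbf i\in I$, are distinct whenever $(t_1,\dots,t_n)$ avoids finitely many hyperplanes. Choose such positive $t_j$. For the star with these edge lengths, $g$ is the function $g_*$ with coordinates
$$m(\mathbf i)\,(e^{-\mu x_{\mathbf i}}-1).$$
Give each tree $T$ the same pendant lengths, and give all its interior edges length $s$. Its function $g_T$ tends pointwise to $g_*$ as $s\to0$.

*Part (1).* The vectors $g_*(1),\dots,g_*(N)$ are linearly independent. Indeed, a dependence would give a nonzero polynomial $\sum_{j=1}^N\gamma_j(\zeta^j-1)$ vanishing at $\zeta=1$ and at the $N$ points $e^{-x_{\mathbf i}}$. Let $z_n=\sum_{j=1}^N g_*(j)$. We can therefore fix $s>0$ so small that, for every $T$, the matrix $A_T$ with columns $g_T(1),\dots,g_T(N)$ is invertible, and $a_T=A_T^{-1}z_n$ has positive entries.

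Do this for every $n\ge4$, and list all the trees as $T_1,T_2,\dots$. Write $g_k,A_k,a_k,N_k$ for the objects belonging to $T_k$. Below, $g_\infty$ and $z_n$ refer to the number of leaves of $T_k$, and $|\cdot|$ is the $\ell^1$ norm. Multiplying each $z_n$ by a small positive constant, we may assume that
$$\sum_k|a_k|\le\varepsilon/4.$$
Let $\eta_k$ be half the smallest entry of $a_k$.

We shall add to $\nu_0$ a block of $N_k$ slow rates for each tree. On that tree, the earlier blocks will be almost saturated and the later blocks almost invariable. Choose $R_k>1$ so that
$$|A_k^{-1}g_k(\mu)|\le\eta_k\quad(\mu\le1/R_k),\qquad |A_k^{-1}(g_k(\mu)-g_\infty)|\le\eta_k\quad(\mu\ge R_k).$$
Then choose $c_1,c_2,\dots$ successively, each so large that
$$\int|A_k^{-1}(g_k(c_k\mu)-g_\infty)|\,d\nu_0(\mu)\le\eta_k,\qquad c_k/c_l\ge\max(R_k,N_kR_l)\quad\text{for all }l<k.$$
The first requirement can be met by dominated convergence, since $\nu_0$ has no mass at $0$.

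Let $\mathcal B$ be the set of sequences $b=(b_k)$ of nonnegative vectors $b_k\in\mathbb R^{N_k}$ with $\|b\|=\sum_k|b_k|\le\varepsilon$. It is a complete metric space. For $b\in\mathcal B$ define
$$\beta_k=\sum_{j=1}^{N_k}b_{k,j}\,\delta_{j/c_k},\qquad \nu_b=\nu_0+\sum_k\beta_k,\qquad W_k(b)=1+\sum_{l<k}|b_l|.$$
Then
$$\int g_k(c_k\mu)\,d\nu_b(\mu)=W_k(b)\,g_\infty+A_k\bigl(b_k+e_k(b)\bigr), \tag{6}$$
where
$$e_k(b)=\int A_k^{-1}(g_k(c_k\mu)-g_\infty)\,d\Bigl(\nu_0+\sum_{l<k}\beta_l\Bigr)+\int A_k^{-1}g_k(c_k\mu)\,d\Bigl(\sum_{l>k}\beta_l\Bigr).$$
On the support of $\beta_l$ we have $c_k\mu\ge R_k$ if $l<k$, and $c_k\mu\le1/R_k$ if $l>k$. Hence
$$|e_k(b)|\le2\eta_k,\qquad |e_k(b)-e_k(b^*)|\le\eta_k\|b-b^*\|.$$

Define $\Phi(b)_k=W_k(b)\,a_k-e_k(b)$. This vector is nonnegative, by the choice of $\eta_k$, and its norm is at most $3|a_k|$. So $\Phi$ maps $\mathcal B$ into itself. It has Lipschitz constant at most $\sum_k(|a_k|+\eta_k)<1$, and so it has a fixed point $b$. At this point (6) becomes
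$$\int g_k(c_k\mu)\,d\nu_b(\mu)=W_k(b)\,(g_\infty+z_n).$$

Let $\nu=\nu_b/(1+\|b\|)$, which is within $\varepsilon$ of $\nu_0$. Multiply the edge lengths of $T_k$ by $c_k$, and define $\alpha_{T_k}$ by $1-\alpha_{T_k}=(1-\alpha)/W_k(b)$. Then $\alpha\le\alpha_{T_k}<\alpha+\varepsilon$. The vector (5) for $T_k$ equals
$$\frac{1-\alpha}{1+\|b\|}\,(g_\infty+z_n),$$
which depends only on $n$.

*Part (2).* Perturb the given $t_j$ slightly, so that the $x_{\mathbf i}$ are distinct. For each tree choose $c_T>1$, close to $1$, so that all the numbers $c_Tx_{\mathbf i}$ are distinct. Let $v(\mu)$ be the vector formed by concatenating the blocks $g_*(c_T\mu)$, one for each $T$. Its coordinates are linearly independent functions of $\mu>0$. The integral
$$y=\int_0^\infty v(\mu)\,\mu^{-3/2}\,d\mu$$
converges. By a change of variable, its block for $T$ is $\sqrt{c_T}\,y_*$, where $y_*$ does not depend on $T$.

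The vector $y$ is interior to the convex cone generated by the vectors $v(\mu)$, $\mu>0$. Otherwise there would be a nonzero linear functional $\ell$ with $\ell(v(\mu))\ge0$ for all $\mu$ and $\ell(y)\le0$. This would force $\ell(v(\mu))$ to vanish identically, contrary to linear independence.

Choose a basis among the vectors $v(\mu)$. Subtracting a small positive multiple of its sum from $y$ leaves a point of the cone. So $y$ is a finite sum $\sum_jb_jv(\mu_j)$, with positive coefficients, of vectors that include a basis.

Now replace each block $g_*(c_T\mu_j)$ by $g_T(c_T\mu_j)$. For small $s>0$ the basis remains a basis. We can then adjust its coefficients, keeping them positive, so that the sum is still $y$. Let $\nu$ be the probability distribution proportional to $\sum_jb_j\delta_{\mu_j}$, with the adjusted coefficients. Multiply the edge lengths of $T$ by $c_T$, and put $1-\alpha_T=(1-\alpha)/\sqrt{c_T}$. The vector (5) is then $(1-\alpha)y_*/\sum_jb_j$ for every $T$. The bounds on $\alpha_T$ and on the pendant lengths hold if the $c_T$ were chosen close enough to $1$. ∎

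*Open problem:* A family that fails the criterion of Theorem 3 may still determine all trees with sufficiently many leaves, although by Theorem 5 it need not. For which $\nu$ does the family $\{\nu[\alpha]\}$ determine all sufficiently large trees, binary or not?

## APPENDIX

*Proof of Theorem 1.* The function $G$ increases from $0$ towards $1$, and is analytic on $(0,\infty)$, with $G'>0$. For $0<x<D$ put
$$\Delta_D(x)=h(D)-h(x)-h(D-x).$$
Fix $p\in(0,1)$, and let $x=x(D)$ be the solution of $G(x)=pG(D)$. Logarithmic differentiation gives $dx/dD=h(x)/h(D)$. Hence
$$\frac{\partial}{\partial D}\ln\psi_D(p)=\frac{1-h(x)/h(D)}{h(D-x)}-\frac1{h(D)}=\frac{\Delta_D(x)}{h(D)\,h(D-x)}. \tag{7}$$

Suppose that $h$ is superadditive. By (7), the analytic function $D\mapsto\psi_D(p)$ is nondecreasing. It is always less than $1$, and it tends to $1$ as $D\to\infty$, because $x(D)$ stays bounded. So it is not constant, and is therefore strictly increasing. This proves part (1).

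For part (2) it suffices, by (7), to find a $D$ for which $\Delta_D$ takes both signs. We need two facts.

*Claim 1. There is no constant $C$ such that $h(x)\le Cx$ for all large $x$.*

Otherwise $(\ln G)'\ge1/(Cx)$ for large $x$, and $G$ would be unbounded.

*Claim 2. There is no $D>0$ for which $\Delta_D$ vanishes identically.*

Suppose there were such a $D$. Equation (1) defines $G$ as a holomorphic function for $\operatorname{Re}z>0$, where
$$|G(z)|\ge\operatorname{Re}G(z)\ge G(\operatorname{Re}z)>0,\qquad |G'(z)|\le G'(\operatorname{Re}z).$$
So the function
$$B(z)=1-h(D)\,G'(z)/G(z)$$
is holomorphic for $\operatorname{Re}z>0$ and bounded for $\operatorname{Re}z\ge D/2$.

For $0<x<D$ our supposition gives $B(x)=-h(D-x)/h(x)$, and so $B(x)B(D-x)=1$. This identity extends to the strip $0<\operatorname{Re}z<D$. On the line $\operatorname{Re}z=D/2$ we have $D-z=\bar z$ and $B(\bar z)=\overline{B(z)}$, so $|B|=1$ there. By the maximum principle for bounded holomorphic functions on a half-plane, $|B|\le1$ for $\operatorname{Re}z\ge D/2$.

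Now $B(D)=0$, and $z\mapsto(z-D)/z$ maps the half-plane $\operatorname{Re}z>D/2$ conformally onto the unit disc. Schwarz's lemma therefore gives $|B(z)|\le|(z-D)/z|$. For real $x>D$ this implies
$$1-\frac{h(D)}{h(x)}\le1-\frac Dx.$$
Thus $h(x)\le h(D)x/D$, contradicting Claim 1. This proves Claim 2.

Finally, suppose that $h$ is not superadditive. Let $U_+$ be the set of $D>0$ for which $\Delta_D$ takes a positive value, and $U_-$ the set for which it takes a negative value. Both sets are open, and by Claim 2 they cover $(0,\infty)$. The set $U_-$ is nonempty by hypothesis.

If $U_+$ were empty, $h$ would be subadditive. As $h$ is bounded on $[1,2]$, this would give $h(x)\le Cx$ for $x\ge1$, contradicting Claim 1. So $U_+$ is nonempty too. Since $(0,\infty)$ is connected, $U_+$ and $U_-$ have a common point $D$, as required. ∎
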